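\documentclass[10pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eu}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\vf}{\boldsymbol f}
\newcommand{\ve}{\boldsymbol e}
\newcommand{\calX}{\mathcal X}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecop}{vec}

\title{Randomized sketching of nonlinear approximation problems\\ with a single probing vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

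\begin{document}
\maketitle

\begin{abstract}
A vector-valued function can be approximated cheaply by making all nonlinear decisions on a surrogate formed from a few random linear combinations of its components. The approximant then depends on the probing vectors, and the usual small-sample bounds do not apply. We show that a single probing vector nevertheless carries enough information, whatever nonlinear model is used. If the scalar surrogate lies in one of $n$ prescribed balls of radius $\eps$, then it determines a linear space of dimension $O(\log n)$ that approximates all components together to accuracy $O(\eps)$ with high probability. The constant in the mean square bound can be made arbitrarily close to one, and the order of the dimension is optimal. The proof uses Yau's solution of the complex Monge--Amp\`ere equation. For algebraic models we find the trade-off between dimension and accuracy, and we show that a tensorized probing vector squares the required dimension. As an application, one probe and $O(D\log(|\Sigma|/\eps))$ function evaluations yield a near-best rational approximant, in any number of variables and on any finite set $\Sigma$, where $D$ counts the coefficients of one scalar approximant. The results concern the information needed, not the running time.
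\end{abstract}

\section{Introduction}

The subject of this work is the approximation of a function $\vf\colon\Sigma\to\C^N$ with a very large number of components on a finite set $\Sigma$. The leading example is $\vf=\vecop(F)$, where $F(z)$ is the matrix of a nonlinear eigenvalue problem, possibly depending on further parameters.

Elsworth and G\"uttel~\cite{EG} proposed to run the AAA algorithm~\cite{AAA} on a scalar surrogate of $F$ and to reuse the resulting support points and weights for $F$ itself. This can lose many digits~\cite{NGT}. G\"uttel, Kressner, and Vandereycken~\cite{GKV} observed that the surrogate $V^T\vf$, with a random matrix $V$ of $\ell$ columns, does much better already for small $\ell$. They proved that the surrogate error underestimates the full error by a factor $\tau$ with probability $O(\tau^{-2\ell})$, provided that the approximation operator is fixed before $V$ is drawn. As they point out, their algorithm violates this assumption. They also raise the question of whether sketching extends to multivariate methods such as p-AAA~\cite{pAAA}, and their analysis of tensorized probing vectors is partial.

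A more basic question lies behind these issues. Suppose that some nonlinear method approximates the surrogate to accuracy $\eps$. Does the surrogate then contain enough information to approximate $\vf$ to accuracy $\eps$? General tools need many probes to reach this conclusion. The randomized range finder~\cite{HMT} uses at least one probe per dimension of the space it returns. A union bound over $n$ possible outcomes, as in~\cite{SZP}, uses a number of probes proportional to $\log n$. For learning a member of a family of $n$ matrices, Amsel et al.~\cite{Amsel} reduce the number of two-sided matrix-vector products to about $\sqrt{\log n}$. Mishali and Eldar~\cite{ME} use a single random combination, but for vectors that are exactly jointly sparse. Shao and Nakatsukasa~\cite{SN} analyze the convergence of the poles of rational approximants to a sketched resolvent.

In this work, we answer the question affirmatively for one probe and every model. Let $n$ balls of radius $\eps$ in the space of scalar functions on $\Sigma$ be given, for instance a cover of all functions that a given method can resolve. Our main result, Theorem~\ref{thm:main}, assigns to each scalar function $g$ a linear space $W(g)$ of dimension at most $2\log_2 n+2$ with the following property. For every $N$ and $\vf$, the surrogate $g=v^T\vf$ with a complex Gaussian vector $v$ satisfies
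\begin{equation}\label{eq:intro}
\E\Big[\dist\big(\vf,W(g)^N\big)^2\cdot\mathbf 1_{\{g\text{ lies in one of the balls}\}}\Big]\le 12\,\eps^2 .
\end{equation}
Nothing is assumed about $\vf$, $\Sigma$, or the position of the balls. The constant $12$ can be replaced by any number above one at the price of a constant factor in the dimension. In other words, one sample of a Gaussian vector with unknown covariance reveals the essential range of that covariance whenever the sample is compressible in a known model. For algebraic models, Theorem~\ref{thm:real} allows real probes and a dimension that does not depend on $\eps$. Theorem~\ref{thm:tensor} treats a tensorized probe, at the cost of squaring the dimension. All three theorems come with lower bounds.

The space $W(g)$ is not the one in which the method approximates $g$, and we have no efficient way to compute it. Our results are therefore not error bounds for the algorithm of~\cite{GKV}. They show that the digits lost with a scalar surrogate are lost in the way the surrogate is used and not in the sketch.

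The closest earlier result that we know comes from harmonic analysis. Guth's box estimate~\cite{Guth} assigns to each point of a union of tubes in $\R^d$ a box of controlled volume which contains a given tube for most points of that tube. Its constants depend on $d$, whereas ours do not depend on the ambient dimension. We borrow Dvir's polynomial method~\cite{Dvir} and Demailly's idea of concentrating the mass of a Monge--Amp\`ere equation near a prescribed set~\cite{Demailly}. Real and complex Monge--Amp\`ere equations have recently been applied to Kakeya-type problems and to the joints problem; see the discussion in~\cite{KBL}.

The paper proceeds as follows. Section~\ref{sec:setting} introduces model classes and the approximation procedure. Section~\ref{sec:analysis} contains the three theorems. Section~\ref{sec:appl} applies them to multivariate rational approximation and gives the lower bounds.

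\section{Surrogate functions and model classes}\label{sec:setting}

Let $M=|\Sigma|$. We identify scalar functions on $\Sigma$ with vectors in $\C^M$, and $\vf$ with the matrix $A\in\C^{M\times N}$ whose rows are $\vf(z)^T$. We write $|\cdot|$ for the Euclidean norm and measure errors in the discrete $L^2$ norm $\|\vf\|=\|A\|_F$. The surrogate $V^T\vf$ corresponds to $Y=AV\in\C^{M\times\ell}$. A standard complex Gaussian variable has $\E|\xi|^2=1$. The letter $C$ denotes absolute constants whose value may change from line to line.

For a subspace $W\subset\C^M$, let $\Pi_W^\perp$ be the orthogonal projector onto its complement. Then
\[
\err(A,W):=\|\Pi_W^\perp A\|_F
\]
is the error of the best approximation of $\vf$ with all components in $W$. A \emph{selection rule of dimension $k$} is a Borel map $Y\mapsto W(Y)$ into the subspaces of $\C^M$ of dimension at most $k$. A rule may depend on the model, but it has no access to $A$, $N$, or $V$.

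We describe models in two ways. The first is a finite family of balls, with arbitrary centers $X_1,\dots,X_n\in\C^{M\times\ell}$ and radii $\eps_1,\dots,\eps_n>0$. The accuracy with which such a model resolves $Y$ is
\begin{equation}\label{eq:epsY}
\eps(Y):=\min\{\eps_i:\|Y-X_i\|_F\le\eps_i\},
\end{equation}
with $\eps(Y)=\infty$ if no ball contains $Y$. Different radii allow for relative tolerances, and for accuracies that are not known in advance.

The second description is algebraic. A nonempty set $\calX\subset\C^M$ has \emph{type} $(p,\Delta)$, with an integer $p\ge0$ and $\Delta\ge1$, if for every $K$ the restrictions to $\calX$ of the polynomials of degree at most $K$ form a space of dimension at most $\Delta\binom{K+p}{p}$. A union of $n$ affine subspaces of dimension $p$ has type $(p,n)$. The image of a rational map of $p$ parameters, whose numerators and common denominator have degree at most $\delta\geq 1$, has type $(p,\delta^p)$. To see this, clear denominators and use $\binom{\delta K+p}{p}\le\delta^p\binom{K+p}{p}$.

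Once a good space is known, a few evaluations of $\vf$ suffice. We use the following result of Dolbeault and Cohen~\cite[Theorem~1]{DC}, applied to each component.

\begin{theorem}\label{thm:DC}
For every subspace $W\subset\C^M$ of dimension $k$ there are random points $z_1,\dots,z_m\in\Sigma$, $m\le Ck$, and random functions $L_1,\dots,L_m\in W$, given by a weighted least-squares fit, such that every $\vf$ satisfies
\[
\E\Big\|\vf-\sum_{i=1}^m\vf(z_i)L_i\Big\|^2\le C\err(A,W)^2 .
\]
\end{theorem}

The resulting procedure is Algorithm~\ref{alg}. Its output has the form studied in~\cite{GKV}, and the nodes $z_i$ and functions $L_i$ are chosen from the surrogate alone, before $\vf$ is evaluated anywhere in full. It remains to find a selection rule for which $\err(A,W(AV))$ is small.

\begin{algorithm}[t]
\caption{Approximation from a surrogate}\label{alg}
\begin{algorithmic}
\Require Function $\vf\colon\Sigma\to\C^N$. Number of probing vectors $\ell$. Selection rule $W$.
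\State 1.~Sample the surrogate $Y=AV$ for a random $N\times\ell$ matrix $V$.
\State 2.~Draw the points $z_i$ and functions $L_i$ of Theorem~\ref{thm:DC} for the space $W(Y)$.
\State 3.~Evaluate $\vf$ at the points $z_i$ and return $\widetilde\vf=\sum_i\vf(z_i)L_i$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of sketch-dependent approximation spaces}\label{sec:analysis}

The idea of the main proof is to attach a positive semidefinite matrix $H(Y)$ to each $Y$ so that two properties hold. First, $\E\tr(A^*H(AV)A)\le1$ for every $A$. Second, all but $k$ eigenvalues of $H(Y)$ are at least of order $\eps(Y)^{-2}$. The columns of $A$ must then be close to the span of the remaining $k$ eigenvectors. The first property comes from plurisubharmonicity, and the second from prescribing a determinant.

\subsection{Preliminaries}

For a smooth real function $h$ on $\C^R$, the complex Hessian is the Hermitian matrix $\Omega_h(y)$ defined by
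\[
w^*\Omega_h(y)w=\frac{\partial^2}{\partial t\,\partial\bar t}\,h(y+tw)\Big|_{t=0}.
\]
The Fubini--Study potential $h_0(y)=\log(1+|y|^2)$ satisfies $\det\Omega_{h_0}=\pi^R\varphi_0/R!$, where
\[
\varphi_0(y)=\frac{R!}{\pi^R}\,(1+|y|^2)^{-R-1}
\]
is a probability density on $\C^R$. We call $h$ a \emph{potential} if $\Omega_h$ is positive definite and $h-h_0$ extends to a smooth function on $\C\mathbb P^R$.

\begin{lemma}\label{lem:yau}
Let $\varphi_1$ be a finite mixture of nondegenerate Gaussian densities on $\C^R$ and let $0<\theta<1$. Then there is a potential $h$ with $\det\Omega_h\ge\theta\pi^R\varphi_1/R!$ on $\C^R$.
\end{lemma}
\begin{proof}
Yau's theorem~\cite{Yau} states the following. If $\omega$ is a K\"ahler form on a compact complex manifold of dimension $R$, and $\rho$ is a smooth positive function with $\int\rho\,\omega^R=\int\omega^R$, then there is a smooth real function $\chi$ with $\omega+\mathrm i\partial\bar\partial\chi>0$ and $(\omega+\mathrm i\partial\bar\partial\chi)^R=\rho\,\omega^R$.

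Apply this to $\C\mathbb P^R$ with $\omega=\mathrm i\partial\bar\partial h_0$ and $\rho=1-\theta+\theta\varphi_1/\varphi_0$. Since $\varphi_1/\varphi_0$ is a Schwartz function, $\rho$ extends smoothly and positively to $\C\mathbb P^R$, and its mean is one. The potential $h=h_0+\chi$ satisfies $\det\Omega_h=\rho\,\pi^R\varphi_0/R!$.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $h$ be a potential on $\C^R$, let $B$ be any matrix with $R$ rows, and let $\xi$ be a standard complex Gaussian vector. Then $\E\tr\big(B^*\Omega_h(B\xi)B\big)\le1$.
\end{lemma}
\begin{proof}
Put $\mu(t)=\E\,h(\sqrt t\,B\xi)$. Constant vector fields on $\C^R$ extend smoothly to $\C\mathbb P^R$, so the derivatives of $h$ are bounded and we may differentiate under the expectation. The heat equation gives $\mu'(1)=\E\tr(B^*\Omega_h(B\xi)B)$.

For fixed $\xi$, the function $\lambda\mapsto h(\lambda B\xi)$ is subharmonic. Its mean over the circle $|\lambda|=\eu^{s/2}$ is therefore convex in $s$. The law of $\xi$ is invariant under multiplication by unimodular numbers, so $s\mapsto\mu(\eu^s)$ is convex. By Jensen's inequality, $\mu(\eu^s)\le\log(1+\eu^s\|B\|_F^2)+O(1)\le s+O(1)$ as $s\to\infty$. A convex function with this growth has slope at most one everywhere, and hence $\mu'(1)\le1$.
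\end{proof}

A bound on a determinant says little about individual eigenvalues. We will average over projections to a smaller dimension $r$, which turns it into a bound on the trace over every $(k+1)$-dimensional subspace.

\begin{lemma}\label{lem:proj}
Let $1\le r\le k<M$. There are matrices $G_1,\dots,G_J\in\C^{r\times M}$ such that
\[
\frac1J\sum_{j=1}^J\det(G_jUU^*G_j^*)^{1/r}\exp\big(-\|G_jE\|_F^2/r\big)\ge\frac{k+1-r}{\eu}
\]
for all $U\in\C^{M\times(k+1)}$ with orthonormal columns and all $E\in\C^{M\times\ell}$ with $\|E\|_F\le1$.
\end{lemma}
\begin{proof}
Let $G$ be a standard complex Gaussian matrix. Then $\E\|GE\|_F^2\le r$, and $\det(GUU^*G^*)$ is distributed as a product of independent gamma variables with shapes $k+1,k,\dots,k+2-r$. A gamma variable of shape $a$ has expected logarithm $\psi(a)$, where $\psi$ is the digamma function. By Jensen's inequality, the expectation of a summand is at least $\exp(\psi(k+2-r)-1)$. This is strictly larger than $(k+1-r)/\eu$ because $\psi(x+1)>\log x$.

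The summand is continuous in $(U,E)$, which ranges over a compact set, and it is bounded by the integrable variable $\|G\|_F^2$. By the uniform law of large numbers, sufficiently many independent copies of $G$ have the required property.
\end{proof}

\subsection{Full complex probing vectors}

We now prove the main result. The case of interest is $\ell=1$, but general $\ell$ requires no extra work.

\begin{theorem}\label{thm:main}
Let $n$ balls in $\C^{M\times\ell}$ be given, let $\eps(Y)$ be as in~\eqref{eq:epsY}, and let $1\le r\le k<M$. There is a selection rule of dimension $k$ such that, for every $N$ and every $A\in\C^{M\times N}$,
\begin{equation}\label{eq:main}
\E\left[\frac{\err(A,W(AV))^2}{\eps(AV)^2}\right]\le\frac{k+1}{k+1-r}\,\big(3n\sqrt{r\ell}\,\big)^{1/(r\ell)},
\end{equation}
where $\sqrt\ell\,V$ is a standard complex Gaussian $N\times\ell$ matrix. For $r=\lceil k/2\rceil$, the right-hand side is at most $6\,n^{2/(k\ell)}$.
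\end{theorem}
\begin{proof}
Put $R=r\ell$ and $\kappa=(3n\sqrt R)^{1/R}$, and identify $\C^{r\times\ell}$ with $\C^R$ by vectorization. For each matrix $G$ from Lemma~\ref{lem:proj}, apply Lemma~\ref{lem:yau} with $\theta=\eu/3$ and
\[
\varphi_1(Z)=\frac1n\sum_{i=1}^n\Big(\frac{\ell}{\pi\eps_i^2}\Big)^R\exp\big(-\ell\,\|Z-GX_i\|_F^2/\eps_i^2\big).
\]
Denote the complex Hessian of the resulting potential by $\Omega_G$, and define the $M\times M$ matrix
\[
H(Y)=\frac1{J\ell}\sum_G\sum_{j=1}^\ell(\ve_j\otimes G)^*\,\Omega_G(GY)\,(\ve_j\otimes G),
\]
where $\ve_j$ is the $j$th unit vector of $\C^\ell$. This matrix is positive semidefinite and continuous in $Y$. Let $\lambda_1(Y)\le\dots\le\lambda_M(Y)$ be its eigenvalues. We take for $W(Y)$ the span of orthonormal eigenvectors belonging to $\lambda_1(Y),\dots,\lambda_k(Y)$, with ties broken in a Borel manner.

We have $\vecop(GAV)=B\xi$ with $B=\ell^{-1/2}I_\ell\otimes GA$ and a standard complex Gaussian vector $\xi$. Applying Lemma~\ref{lem:trace} for each $G$ and averaging yields $\E\tr(A^*H(AV)A)\le1$. Since $H(Y)\succeq\lambda_{k+1}(Y)\Pi^\perp_{W(Y)}$, we obtain
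\begin{equation}\label{eq:upper}
\E\big[\lambda_{k+1}(AV)\err(A,W(AV))^2\big]\le1 .
\end{equation}

It remains to bound $\lambda_{k+1}(Y)$ from below when $\eps(Y)<\infty$. Write $Y=X_i+\eps_iE$ with $\eps_i=\eps(Y)$ and $\|E\|_F\le1$. Keeping only the $i$th term of $\varphi_1$ and using $R!\le\eu\sqrt R\,(R/\eu)^R$, we find
\[
\det\Omega_G(GY)^{1/R}\ge\Big(\frac{\eu}{3n\,R!}\Big)^{1/R}\frac{\ell}{\eps_i^2}\exp\big(-\|GE\|_F^2/r\big)
\ge\frac{\eu}{\kappa\,r\,\eps_i^2}\exp\big(-\|GE\|_F^2/r\big).
\]
Let the columns of $U$ be orthonormal eigenvectors for $\lambda_1(Y),\dots,\lambda_{k+1}(Y)$. The inequality of arithmetic and geometric means gives $\tr(\Omega S)\ge R(\det\Omega\det S)^{1/R}$ for positive semidefinite $R\times R$ matrices. Hence, by Lemma~\ref{lem:proj},
\begin{align*}
(k+1)\lambda_{k+1}(Y)\ge\tr(U^*H(Y)U)
&=\frac1{J\ell}\sum_G\tr\big(\Omega_G(GY)\,(I_\ell\otimes GUU^*G^*)\big)\\
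&\ge\frac rJ\sum_G\det\Omega_G(GY)^{1/R}\det(GUU^*G^*)^{1/r}
\ \ge\ \frac{k+1-r}{\kappa\,\eps(Y)^2}.
\end{align*}
Inserting this into~\eqref{eq:upper} proves~\eqref{eq:main}. The last claim follows from $(3\sqrt R)^{1/R}\le3$.
\end{proof}

Let us spell out what Theorem~\ref{thm:main} says. For $\ell=1$ and $k\ge2\log_2n$ it gives~\eqref{eq:intro}. For $0<\eta<1$, take $r=\lceil C\eta^{-1}\ell^{-1}\log(3n/\eta)\rceil$ and $k=\lceil4r/\eta\rceil$. Then the right-hand side of~\eqref{eq:main} is at most $1+\eta$. For an approximation operator fixed in advance, the mean square surrogate error equals the squared full error. Thus, given enough dimensions, the dependence on the probing vectors costs almost nothing. Additional probes divide the required dimension by $\ell$.

\begin{remark}\label{rem:boost}
Additional probes can instead be spent on the failure probability. Apply the rule from~\eqref{eq:intro} to $\ell$ independent scalar surrogates and add the resulting spaces. By Markov's inequality and independence, the probability that all surrogates lie in the balls while the error exceeds $\tau\eps$ is at most $(12/\tau^2)^\ell$. This is the rate in $\tau$ that is proved in~\cite{GKV} for a fixed operator, and no stable rank enters. In the same way, the bounds of Theorems~\ref{thm:real} and~\ref{thm:tensor} below are raised to the power $\ell$.
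\end{remark}

\subsection{Real probing vectors and algebraic model classes}\label{sec:real}

Covering numbers grow as $\eps\to0$, and Lemma~\ref{lem:trace} needs complex probes. For algebraic models, both restrictions can be removed at the cost of a polynomial factor in the error.

\begin{theorem}\label{thm:real}
Let $\calX\subset\C^M$ have type $(p,\Delta)$, let $\eps>0$, and let $p\le k<M$. There is a selection rule of dimension $k$ such that, for every $A\in\C^{M\times N}$, every $\tau>0$, and a standard real Gaussian vector $v$,
\[
\Prob\big(\dist(Av,\calX)<\eps\ \text{ and }\ \err(A,W(Av))\ge\tau\eps\big)\le C\,(k+1)^{9/2}\,\Delta^{1/(k+1-p)}\,\tau^{-1}.
\]
\end{theorem}

For $k\ge p+\log_2\Delta$, the factor involving $\Delta$ is at most two. Complex probes are included, since they are real probes of the matrix $[A,\mathrm iA]/\sqrt2$.

In the proof, a polynomial that vanishes on the model takes the place of the potential. We start with a substitute for Lemma~\ref{lem:trace}. It is a variant of Kane's anticoncentration inequality~\cite{Kane}, and we use his rotation argument. We write $D_{v'}$ for the directional derivative.

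\begin{lemma}\label{lem:bern}
Let $\Psi$ be a polynomial map of degree at most $K\ge1$ from $\R^N$ to a finite-dimensional complex Hilbert space, and let $v,v'$ be independent standard real Gaussian vectors. Then
$\Prob\big(\|D_{v'}\Psi(v)\|>T\|\Psi(v)\|\big)\le CK/T$ for all $T>0$.
\end{lemma}
\begin{proof}
Let $\xi$ be an independent standard complex Gaussian vector in the target space. If $\|a\|>T\|b\|$, then $|\langle a,\xi\rangle|>(T/4)|\langle b,\xi\rangle|$ with probability at least $\eu^{-1/4}-\eu^{-4}>3/4$. It therefore suffices to treat scalar $\Psi$. We may also assume $T\ge2K$.

Put $\phi(\theta)=\Psi(v\cos\theta+v'\sin\theta)$. For each $\theta$, the pair $(\phi(\theta),\phi'(\theta))$ has the same law as $(\Psi(v),D_{v'}\Psi(v))$. With $t=\tan(\theta/2)$ we have $\phi(\theta)=q(t)/(1+t^2)^K$ for a polynomial $q$ of degree at most $2K$. For $|\theta|\le\pi/2$, it follows that $|\phi'/\phi|\le|q'/q|+K$ and $\mathrm d\theta\le2\,\mathrm dt$. The classical weak-type estimate for logarithmic derivatives~\cite[\S5.6]{BE} states that, for a complex polynomial $q$, the set of real $t$ with $|q'(t)|>s|q(t)|$ has measure at most $C\deg(q)/s$. Take $s=T/2$ and average over $|\theta|\le\pi/2$.
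\end{proof}

We will also use that, for any matrix $B$,
\begin{equation}\label{eq:PZ}
\Prob\big(|Bw|\ge\|B\|_F/2\big)\ge1/16
\end{equation}
if $w$ is a standard real Gaussian vector or a tensor product of two independent ones. This follows from the Paley--Zygmund inequality, because $\E|Bw|^2=\|B\|_F^2$ and $\E|Bw|^4\le9\|B\|_F^4$.

Rescaling does not change the type, so we assume $\eps=1$ from now on. Fix integers $r>p$ and $K\ge r\Delta^{1/(r-p)}$. Then
\[
\binom{K+r}{r}\Big/\binom{K+p}{p}=\prod_{j=p+1}^r\frac{K+j}{j}>\Big(\frac Kr\Big)^{r-p}\ge\Delta .
\]
Hence, for each $G\in\C^{r\times M}$, there is a nonzero polynomial $P_G$ on $\C^r$ of degree at most $K$ with $P_G(Gx)=0$ for all $x\in\calX$. Finitely many points of $\calX$ determine this condition for all $G$, so Gaussian elimination gives a Borel choice of $P_G$. Below, $G$ is random with independent complex Gaussian entries of variance $1/(8r)$, and $\Prob_G$ refers to this distribution. For $y\in\C^M$, put
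\[
\Phi_{G,y}(\zeta)=P_G(Gy+\zeta),\qquad\zeta\in\C^r .
\]

We equip polynomials $\Phi=\sum_\alpha\Phi_\alpha\zeta^\alpha$ of degree at most $K$ with the norm $\|\Phi\|^2=\sum_\alpha\alpha!\,|\Phi_\alpha|^2$, and write $\partial_w=\sum_jw_j\,\partial/\partial\zeta_j$. The identity $\sum_j\|\partial_{\ve_j}\Phi\|^2=\sum_\alpha|\alpha|\,\alpha!\,|\Phi_\alpha|^2$ gives
\begin{equation}\label{eq:fockup}
\|\partial_w\Phi\|\le\sqrt K\,|w|\,\|\Phi\| .
\end{equation}
If $\Phi$ has a zero $\zeta$ with $|\zeta|\le1$, then the Cauchy--Schwarz inequality gives $|\Phi(0)|^2\le(\eu-1)\|\Phi-\Phi(0)\|^2$. In this case the same identity yields
\begin{equation}\label{eq:focklow}
\sum_{j=1}^r\|\partial_{\ve_j}\Phi\|^2\ge\|\Phi-\Phi(0)\|^2\ge\|\Phi\|^2/\eu .
\end{equation}

The next lemma says that, near $\calX$, the directions in which $\Phi_{G,y}$ varies slowly cluster around a small subspace. The auxiliary space $\mathcal Z$ is needed only for tensorized probes.

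\begin{lemma}\label{lem:adm}
Let $\dist(y,\calX)<1$, let $\mathcal Z$ be a vector space with $m:=r+\dim\mathcal Z\le M$, and let $\Lambda_G$ be linear maps from $\mathcal Z$ to polynomials that depend measurably on $G$. Call $b\in\C^M$ \emph{$T$-admissible} if, for some $Z\in\mathcal Z$,
\[
\Prob_G\big(\|\partial_{Gb}\Phi_{G,y}+\Lambda_GZ\|<T\|\Phi_{G,y}\|\big)>1-\frac1{2m}.
\]
Then there is a subspace $W$ of dimension $m-1$ such that $\dist(b,W)\le14\,r^{3/2}m\,T$ for all $T>0$ and all $T$-admissible $b$.
\end{lemma}
\begin{proof}
By homogeneity we may take $T=1$. We first show that a matrix $B=[b_1,\dots,b_m]$ with admissible columns satisfies
\begin{equation}\label{eq:smin}
\sigma_{\min}(B)\le\beta:=14\,r^{3/2}\sqrt m .
\end{equation}
Assume that $B$ has full rank, and let $Z_1,\dots,Z_m$ be the associated elements of $\mathcal Z$. Choose an $r$-dimensional space $\mathcal C$ of vectors $c\in\C^m$ with $\sum_ic_iZ_i=0$, and a point $x\in\calX$ with $|x-y|<1$. Consider three events.
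\begin{itemize}
\item The $m$ inequalities in the definition of admissibility all hold. This has probability greater than $1/2$.
\item $|G(x-y)|\le1$. By Markov's inequality, this has probability at least $7/8$.
\item The restriction of $G$ to $B\mathcal C$ has smallest singular value at least $1/(8r)$. For a standard complex Gaussian $r\times r$ matrix, $r\sigma_{\min}^2$ is exponentially distributed with mean one~\cite{Edelman}, so this has probability $\eu^{-1/8}>7/8$.
\end{itemize}
Fix a $G$ for which all three events occur, and write $\Phi=\Phi_{G,y}$. This polynomial vanishes at $G(x-y)$, so~\eqref{eq:focklow} gives an index $j$ with $\|\partial_{\ve_j}\Phi\|\ge\|\Phi\|/\sqrt{\eu r}$. There is a $c\in\mathcal C$ with $GBc=\ve_j$ and $|Bc|\le8r$. Then $\partial_{\ve_j}\Phi=\sum_ic_i(\partial_{Gb_i}\Phi+\Lambda_GZ_i)$, and therefore
\[
\frac1{\sqrt{\eu r}}\le\sum_i|c_i|\le\frac{8r\sqrt m}{\sigma_{\min}(B)} .
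\]
This proves~\eqref{eq:smin}.

We finish with a maximal-volume argument as in~\cite{GT}. Take a finite set of admissible vectors. If it does not lie in a subspace of dimension $m-1$, choose $m-1$ members of maximal volume and let $W$ be their span. For a member $b\notin W$, let $B$ consist of these vectors and $b$. The norm of a row of the pseudoinverse $B^+$ is the reciprocal of the distance from the corresponding column of $B$ to the span of the others. By maximality, the row belonging to $b$ has the largest norm. Thus $\beta^{-2}\le\|B^+\|_F^2\le m/\dist(b,W)^2$, which is the desired bound. Compactness of the Grassmannian extends it from finite sets to all admissible vectors.
\end{proof}

In both applications of this lemma, $W$ can be chosen as a Borel function of $y$. Indeed, the admissible pairs $(b,Z)$ form an open set, so the conclusion can be tested on a countable dense set of pairs. The valid pairs $(y,W)$ thus form a Borel set with nonempty compact sections, and such a set has a Borel selection~\cite[Theorem~28.8]{Kechris}. When $\dist(y,\calX)\ge1$, we put $W(y)=\{0\}$.

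\begin{proof}[Proof of Theorem~\ref{thm:real}]
Take $r=k+1$ and $K=\lceil r\Delta^{1/(r-p)}\rceil$, and let $W(y)$ be the space from Lemma~\ref{lem:adm} with $\mathcal Z=\{0\}$. Let $v'$ be an independent copy of $v$. For fixed $G$, the map $\Psi(v)=\Phi_{G,Av}$ is a polynomial of degree at most $K$ without zeros, and $D_{v'}\Psi(v)=\partial_{GAv'}\Phi_{G,Av}$. Lemma~\ref{lem:bern}, Fubini's theorem, and Markov's inequality give
\[
\Prob\big(Av'\text{ is not $T$-admissible at }y=Av\big)\le CrK/T .
\]
Put $T=\tau/(30r^{5/2})$, and suppose that $v$ lies in the event of the theorem. By~\eqref{eq:PZ}, with probability at least $1/16$ over $v'$ we have $\dist(Av',W(Av))\ge\tau/2>14r^{5/2}T$, and then $Av'$ is not $T$-admissible. The event therefore has probability at most $CrK/T\le Cr^{9/2}\Delta^{1/(r-p)}/\tau$.
\end{proof}

\subsection{Tensorized probing vectors}

For $\vf=\vecop(F)$, the probing vector $v\otimes u$ produces the surrogate $u^TF(z)v$, which needs only a matrix-vector product with $F(z)$. First derivatives with respect to $v$ and $u$ now reach only the directions $A(v'\otimes u)$ and $A(v\otimes u')$. To reach all of $A$, we use a mixed second derivative.

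\begin{theorem}\label{thm:tensor}
Let $\calX\subset\C^M$ have type $(p,\Delta)$, let $\eps>0$, and put $r=p+1+\lceil\log_2\Delta\rceil$. There is a selection rule of dimension $r^2$ such that, for every $A\in\C^{M\times N_1N_2}$, every $\tau>0$, and $y=A(v\otimes u)$ with independent standard real Gaussian vectors $v\in\R^{N_1}$ and $u\in\R^{N_2}$,
\[
\Prob\big(\dist(y,\calX)<\eps\ \text{ and }\ \err(A,W(y))\ge\tau\eps\big)\le C\,r^9\,\tau^{-1/2}.
\]
\end{theorem}
\begin{proof}
We may assume $M>r^2$ and $\eps=1$, and use the construction of section~\ref{sec:real} with $K=2r$. For $\dist(y,\calX)<1$, let $W_1(y)$ be the space of dimension $r-1$ from Lemma~\ref{lem:adm} with $\mathcal Z=\{0\}$. Let $W(y)$ be the space from the same lemma with
\[
\mathcal Z=W_1(y)\otimes W_1(y),\qquad\Lambda_G(w_1\otimes w_2)=\partial_{Gw_1}\partial_{Gw_2}\Phi_{G,y}.
\]
Here $m=r+(r-1)^2\le r^2$.

Let $v',u'$ be independent copies of $v,u$, and put
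\[
a_1=A(v'\otimes u),\qquad a_2=A(v\otimes u'),\qquad b=A(v'\otimes u'),\qquad\Phi=\Phi_{G,y}.
\]
The map $\Psi(v,u)=\Phi_{G,A(v\otimes u)}$ has degree at most $K$ in each of $v$ and $u$. Its derivatives are $D_{v'}\Psi=\partial_{Ga_1}\Phi$, $D_{u'}\Psi=\partial_{Ga_2}\Phi$, and $D_{u'}D_{v'}\Psi=\partial_{Gb}\Phi+\partial_{Ga_1}\partial_{Ga_2}\Phi$. Apply Lemma~\ref{lem:bern} to $\Psi$ in $v$, to $\Psi$ in $u$, and to $D_{v'}\Psi$ in $u$. This shows that the inequalities
\begin{equation}\label{eq:three}
\|\partial_{Ga_1}\Phi\|<T\|\Phi\|,\qquad\|\partial_{Ga_2}\Phi\|<T\|\Phi\|,\qquad\|\partial_{Gb}\Phi+\partial_{Ga_1}\partial_{Ga_2}\Phi\|<T^2\|\Phi\|
\end{equation}
hold together except with probability $CK/T$. Call $(v,u,v',u')$ \emph{good} if~\eqref{eq:three} fails with $\Prob_G$-probability less than $1/(4m)$. By Markov's inequality, the quadruple is good except with probability $Cr^3/T$.

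Fix a good quadruple with $\dist(y,\calX)<1$. Then $a_1$ and $a_2$ are $T$-admissible for the first application of Lemma~\ref{lem:adm}. Hence $a_i=w_i+d_i$ with $w_i\in W_1(y)$ and $|d_i|\le14r^{5/2}T$. Each inequality $|Gd_i|\le2r|d_i|$ fails with probability at most $1/(32r^2)$. When it holds,~\eqref{eq:fockup} shows that $\partial_{Gd_i}$ has operator norm at most $40r^4T$. Expanding $(\partial_{Ga_1}-\partial_{Gd_1})(\partial_{Ga_2}-\partial_{Gd_2})\Phi$ and using~\eqref{eq:three}, we obtain
\[
\|\partial_{Gb}\Phi+\Lambda_G(w_1\otimes w_2)\|<(1+40r^4)^2\,T^2\|\Phi\|,
\]
except with $\Prob_G$-probability at most $1/(4m)+1/(16m)<1/(2m)$. So $b$ is $(41r^4T)^2$-admissible for the second application, and
\[
\dist(b,W(y))\le C_0\,r^{23/2}T^2
\]
with an absolute constant $C_0$.

Choose $T$ so that this bound equals $\tau/3$. If $(v,u)$ lies in the event of the theorem, then~\eqref{eq:PZ} gives $\dist(b,W(y))\ge\tau/2$ with probability at least $1/16$ over $(v',u')$, and in that case the quadruple is not good. The event therefore has probability at most $Cr^3/T\le Cr^9\tau^{-1/2}$.
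\end{proof}

\section{Applications and lower bounds}\label{sec:appl}

\subsection{Rational approximation in several variables}

Let $\mathcal P$ and $\mathcal Q$ be linear spaces of functions on $\Sigma$ with $1\in\mathcal Q$, and put $D=\dim\mathcal P+\dim\mathcal Q$. Consider the model class
\[
\calX=\{a/b:\ a\in\mathcal P,\ b\in\mathcal Q,\ b\text{ has no zero on }\Sigma\}.
\]
Let $e(\vf)$ be the infimum of $\|\vf-\boldsymbol a/b\|$ over $\boldsymbol a\in\mathcal P^N$ and such $b$. This is the best error attainable with a common denominator. Polynomials of degree $d$ in one variable give the setting of set-valued AAA, and tensor products of polynomial spaces give that of p-AAA.

\begin{corollary}\label{cor:rat}
Let $0<\eps\le1/2$. There is a selection rule for which Algorithm~\ref{alg}, with one complex Gaussian probe $g=Av$, evaluates $\vf$ at no more than $CD\log(M/\eps)$ points and satisfies
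\begin{equation}\label{eq:rat}
\E\left[\frac{\|\vf-\widetilde\vf\|^2}{(\dist(g,\calX)+\eps)^2}\right]\le C
\end{equation}
for every $N$ and every $\vf$ with $\|\vf\|\le1$. With probability at least $9/10$, these data determine an approximant $\boldsymbol a/b$ from the same spaces $\mathcal P,\mathcal Q$ with $\|\vf-\boldsymbol a/b\|\le C(e(\vf)+\eps)$.
\end{corollary}
\begin{proof}
We first construct an $\eps$-net of $\calX\cap\{|x|\le3/\eps\}$. Put $\delta=\eps/\sqrt{2M}$ and consider
\[
\operatorname{Re}\big(a(z)\overline{b(z)}\big)-t|b(z)|^2,\qquad\operatorname{Im}\big(a(z)\overline{b(z)}\big)-t|b(z)|^2,
\]
for $z\in\Sigma$ and $t\in\delta\mathbb Z$ with $|t|\le3/\eps+\delta$. These are $s\le CM^{3/2}\eps^{-2}$ quadratic polynomials in the $2D$ real coefficients of $(a,b)$. By Warren's theorem, in the form of~\cite{PR} that allows zero signs, they have at most $(Cs)^{2D}$ sign patterns. Two quotients in our set with the same pattern are within distance $\eps$, so one representative per pattern gives a net.

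Take the balls centered at the net points with radii $2^j\eps\le6/\eps$, $j\ge1$. Their number satisfies $\log n\le CD\log(M/\eps)$. Use Theorem~\ref{thm:main} with $k=\lceil2\log_2n\rceil$, or $W=\C^M$ if this number is at least $M$.

Suppose that $|g|\le1/\eps$. Since $0\in\calX$, some $x\in\calX$ has $|x|\le3/\eps$ and $|g-x|\le\dist(g,\calX)+\eps$. It follows that $\eps(g)\le4(\dist(g,\calX)+\eps)$. The event $|g|>1/\eps$ has probability at most $\eps^2$, and $\err(A,W(g))\le1$ always. Altogether,
\[
\E\big[\err(A,W(g))^2/(\dist(g,\calX)+\eps)^2\big]\le16\cdot12+1 ,
\]
and Theorem~\ref{thm:DC} gives~\eqref{eq:rat}.

Next, $v^T\boldsymbol a/b\in\calX$ and $\E|g-v^T\boldsymbol a/b|^2=\|\vf-\boldsymbol a/b\|^2$ for each fixed $\boldsymbol a/b$. Hence $\E\dist(g,\calX)^2\le e(\vf)^2$. Two applications of Markov's inequality give $\|\vf-\widetilde\vf\|\le C(e(\vf)+\eps)$ with probability at least $9/10$. Finally, choose $\boldsymbol a/b$ within distance $e(\widetilde\vf)+\eps$ of the known function $\widetilde\vf$. Its error for $\vf$ is at most $e(\vf)+\eps+2\|\vf-\widetilde\vf\|$.
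\end{proof}

By~\eqref{eq:rat}, the error of any rational fit from $\calX$ to the scalar surrogate is, up to $\eps$, a reliable a posteriori estimate for the full error, although the same probe was used to build $\widetilde\vf$.

The algebraic theorems apply as well. Normalizing $b$ at one point and using the common denominator $\prod_{z\in\Sigma}b(z)$ shows that $\calX$ has type $(D-1,M^{D-1})$. With a loss that is polynomial in $D$ and $\log M$, one real probe thus needs $O(D\log M)$ evaluations of $\vf$, and one tensorized probe needs $O(D^2\log^2M)$. Neither number depends on $\eps$. Similarly, $s$-term approximation from an arbitrary dictionary of $n$ functions has type $(s,n^s)$. One real probe then gives a space of dimension $O(s\log n)$, without any incoherence assumption.

\subsection{Lower bounds}

The following examples show that the main features of the three theorems cannot be improved. The first three hold for every space of dimension $k$, even one chosen with knowledge of $A$.

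\begin{proposition}\label{prop:lower}\mbox{}
\begin{enumerate}
\item[(a)] For all $k,\ell,n\ge1$ and $M\ge2k$, there are $n$ balls and a matrix $A$ for which the left-hand side of~\eqref{eq:main} is at least $n^{1/(2k\ell)}/72$ for every rule of dimension $k$.
\item[(b)] For no $k$ and $\ell$ can the right-hand side of~\eqref{eq:main} be replaced by a constant less than one, independent of $M$, even if $n=1$.
\item[(c)] Let $p\le k<M$, and let $\Delta=s^{k+1-p}$ for an integer $s\ge1$. There are a set $\calX$ of type $(p,\Delta)$, a matrix $A$, and $\eps>0$ such that, for every rule of dimension $k$, the event in Theorem~\ref{thm:real} has probability at least $3/4$ for $\tau=\Delta^{1/(k+1-p)}/(3(k+1))$.
\item[(d)] Let $\calX\subset\C^{\nu^2}$ be the set of vectorized $\nu\times\nu$ matrices of rank at most two. It has type $(4\nu,2^{4\nu})$. For every rule of dimension at most $\nu^2/2$, there is a matrix $A\in\R^{\nu^2\times4}$ whose range is contained in $\calX$ and for which a tensorized probe with $v,u\in\R^2$ gives
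\[
\Prob\big(\err(A,W(A(v\otimes u)))\ge\nu/3\big)\ge1/16 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $A$ consist of the first $2k$ columns of the identity, so that $\err(A,W)^2\ge k$. With probability at least $1/2$, the surrogate $AV$ lies in a fixed ball of radius $2\sqrt k$ in a space of real dimension $4k\ell$. By the standard volume bound, this ball can be covered by $n$ balls of radius $6\sqrt k\,n^{-1/(4k\ell)}$.

(b) Take the unit ball around the origin and $A=\sqrt{(1-\eta)/M}\,I_M$. As $M\to\infty$, the surrogate lies in the ball with probability tending to one, while $\err(A,W)^2\ge(1-\eta)(1-k/M)$.

(c) Let $A$ consist of the first $k+1$ columns of the identity, so that $\err(A,W)\ge1$. Put $L=2\sqrt{k+1}$. Within the first $k+1$ coordinates, let $\calX=\C^p\times\Gamma^{k+1-p}$, where $\Gamma$ consists of the midpoints of $s$ equal subintervals of $[-L,L]$. With probability at least $3/4$ we have $|v|\le L$, and then $\dist(Av,\calX)\le2(k+1)/s$. Take $\eps=3(k+1)/s$.

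(d) The set $\calX$ is the image of a quadratic map of $4\nu$ parameters, which gives its type. Let $A=B_1\otimes B_2$ with independent standard real Gaussian matrices $B_1,B_2\in\R^{\nu\times2}$. The range of $A$ lies in $\calX$, and the surrogate is $B_1v\otimes B_2u$. Let $v^\perp,u^\perp\in\R^2$ be unit vectors orthogonal to $v,u$. Given $v$ and $u$, the vectors $B_1v^\perp$ and $B_2u^\perp$ are independent standard Gaussian vectors, and they are independent of the surrogate. Moreover,
\[
\err(A,W)\ge\big|\Pi_W^\perp(B_1v^\perp\otimes B_2u^\perp)\big|,\qquad\|\Pi_W^\perp\|_F\ge\nu/\sqrt2 .
\]
By~\eqref{eq:PZ}, the error is at least $\nu/3$ with probability at least $1/16$. Some realization of $(B_1,B_2)$ therefore has the stated property.
\end{proof}

By (a) and Theorem~\ref{thm:main}, a bounded error factor is possible for all models with $n$ balls exactly when $k\ell$ is at least of order $\log n$. By (c), the power of $\Delta$ in Theorem~\ref{thm:real} is the right one. In (d), the surrogate lies exactly in $\calX$, so $\eps$ can be arbitrarily small, and we have $r=8\nu+1$. The dimension in Theorem~\ref{thm:tensor} therefore cannot be lowered to $(r-1)^2/128$, whereas dimension $r-1$ suffices for the same model with a full probe. The two kinds of probing vectors behave alike in the experiments of~\cite{GKV}, but they are quadratically far apart in the worst case.

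\section{Conclusions}

We have shown that a single random probe is enough to approximate a vector-valued function as accurately as its scalar surrogate can be approximated, for an arbitrary nonlinear model and with the dependence on the probe fully taken into account. The price is a number of function evaluations proportional to the metric entropy of the model. In particular, there is no information-theoretic obstacle to sketching multivariate rational approximation. For algebraic models, we have determined the trade-off between dimension and accuracy up to polynomial factors, and the cost in dimension of a tensorized probe up to a constant.

The main open problem is computational. Our rules require the solution of Monge--Amp\`ere equations, or polynomials that vanish on projections of the model, and we do not expect them to be practical in this generality. The bound~\eqref{eq:upper} holds for any choice of potentials, however. An explicit potential adapted to rational functions could therefore lead to a practical method. It would also be of interest to replace the discrete $L^2$ norm by the uniform norm without losing a factor $\sqrt M$, and to decide whether the polynomial factor in Theorem~\ref{thm:real} is needed for real probes.

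\end{document}
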